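\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{The Price of Releasing a Privacy Budget Gradually:\\ From 4/3 to 4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a privacy budget is released in installments, every answer must be compatible with those already published. This is known to cost nothing for randomized response and a few other mechanisms. For an arbitrary task, the standard method is to start over with a doubled budget, which needs up to four times the budget of a single release.

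This paper determines the necessary factor for small and for large budgets. An algorithm is developed that relaxes arbitrary Local Differential Privacy (LDP) mechanisms and can switch between unrelated ones. For small budgets, it matches the optimal single release with $4/3+o(1)$ times the budget, for every Bayesian decision problem about the queried object and for mutual information, $f$-divergences and Fisher information. The constant $4/3$ is proved optimal, as is the algorithm's whole trade-off between budget and utility below $4/3$. For budgets up to a large bound $E$, the optimal factor is $4-(4\pi^2+o(1))/(\log_2E)^2$. In the central model it is exactly $4$ at every scale, for both pure and concentrated differential privacy, so no general noise reduction method improves on doubling.
\end{abstract}

\section{Introduction}

Local Differential Privacy (LDP) \cite{kasi} lets individuals randomize their own data before anyone collects it. The permitted privacy loss is rarely fixed forever. Records age, analysts earn trust, and sellers in a data market accept more exposure for more money. In each case the budget grows after some answers have been published.

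Pan \cite{pan} asked how such a growing budget is best used, and answered the question for randomized response. An $\epsilon_1$-LDP response can be followed by an $\epsilon_2$-LDP response so that the two together are still $\epsilon_2$-LDP. However, randomized response is often not the best mechanism, and the shape of the best mechanism changes with the budget \cite{kov,yebarg,aft}. An analyst with a larger budget may want to ask a different question, while the old answer remains public.

The general remedy is doubling \cite{ligett,andersson}. The best mechanisms for the budgets $2^j$ are run independently, each as soon as the total budget reaches $2^{j+1}$. With total budget $\epsilon$, the analyst then holds an optimal answer for some budget above $\epsilon/4$. At the other extreme, Koufogiannis, Han and Pappas \cite{khp} conjectured that gradual release without any loss is an intrinsic property of differential privacy. The true price therefore lies between $1$ and $4$, and this paper locates it.

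\subsection{Our Result}

We develop an algorithm that either \emph{keeps} or \emph{retracts} its current answer whenever the budget grows. A retraction cancels all the evidence in the transcript, so the whole budget becomes available for any other mechanism. A kept answer becomes more credible. For any task of the kind defined in Section~\ref{sec:utility}, and any budgets $\epsilon_1<\epsilon_2<\cdots$ announced one at a time, the outputs $o_1,o_2,\dots$ have two properties.

\begin{property}\label{pro:privacy}
For every $n$, the transcript $o_{\le n}=(o_1,\dots,o_n)$ is $\epsilon_n$-LDP.
\end{property}

\begin{property}\label{pro:utility}
For every $n$, the transcript $o_{\le n}$ is at least as valuable for the task as the best $\sigma(\epsilon_n)$-LDP mechanism, where
\[
\sigma(\epsilon)=\ln\frac{4}{1+3e^{-\epsilon}}=\frac34\,\epsilon-O(\epsilon^2).
\]
\end{property}

Table~\ref{tab:compare} compares this guarantee with that of doubling.

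\begin{table}[h]
\centering
\begin{tabular}{|l|cccc|}
\hline
Available budget & 0.1 & 0.5 & 1 & 2\\
\hline
Doubling & 0.025 & 0.125 & 0.250 & 0.500\\
This paper & 0.074 & 0.349 & 0.642 & 1.045\\
\hline
\end{tabular}
\caption{The single-release budget that is guaranteed to be matched, rounded down.}
\label{tab:compare}
\end{table}

Let $P(E)$ be the \emph{price of gradual release} for budgets up to $E$. It is the least $C$ such that, for every task, a gradual release that has spent $\epsilon$ can match the best single release with budget $\epsilon/C$ at every step (Definition~\ref{def:price}).

\begin{theorem}\label{thm:main}
\textup{(a)} In the local model, $4/3\le P(E)\le E/\sigma(E)$ for every $E>0$. In particular,
\[
\lim_{E\to0}P(E)=\frac43 .
\]
\textup{(b)} In the local model, $P(E)<4$ for every $E$, and
\[
P(E)=4-\frac{4\pi^2+o(1)}{(\log_2E)^2}\qquad(E\to\infty).
\]
\textup{(c)} In the central model, under pure or zero-concentrated differential privacy, the price is exactly $4$ for every $E>0$.
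\end{theorem}

The lower bounds hold for all gradual releases, including those that know the task and all future budgets. They follow from two stronger results. First, for small budgets and $1<C\le4/3$, the fraction of the optimal value at $\epsilon/C$ that can be guaranteed at $\epsilon$ tends to exactly $4(1-1/C)$, and our algorithm attains it for all $C$ at once. Second, for large budgets and in the central model, a sequence of targets can be met for every task only if independent mechanisms and basic composition already meet it.

\subsection{Existing Work}

Lossless gradual release is known for Laplace noise \cite{khp}, Gaussian noise \cite{khp,brownian}, further additive noise families \cite{andersson}, and randomized response \cite{pan}. Multi-level versions of randomized response also appear in \cite{xiao,girgis}, and a multi-tier subset mechanism appears in \cite{wang}. These constructions start from a particular family of mechanisms. We are not aware of an earlier result on the optimal budget factor over all tasks. Ligett et al.\ \cite{ligett} show that the ratio $2$ is best among geometric schedules of independent releases. That leaves open what correlated releases can do.

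Our algorithm comes from the transition probabilities in \cite{pan}, which were found there by linear programming. They factor into a retraction and a fresh randomized response (Section~\ref{sec:compare}), and the retraction does not depend on what follows it. Splitting off a data-independent part of a mechanism is also the idea behind the privacy blanket \cite{blanket}. Our class of utilities, and the existence of optimal mechanisms for it, are due to Kairouz, Oh and Viswanath \cite{kov}.

The lower bound for large budgets uses a packing argument \cite{ht} to reduce gradual release to online bidding. The constant $4$ for online bidding is classical \cite{bidding}, and recurrences like the one in Appendix~\ref{app:bidding} govern searching a line within a bounded distance \cite{hipke}. The new step there is the reduction.

\section{Background}

\subsection{Local Differential Privacy}

An object $X$ takes values in a finite set $\X$. A mechanism $Q$ outputs $y$ with probability $Q(y|x)$. The vector $Q_y=(Q(y|x))_{x\in\X}$ is called a \emph{column}, and zero columns are discarded. The mechanism is $\epsilon$-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$. Our algorithms have finite output sets, while the lower bounds apply to arbitrary ones.

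\subsection{Privacy Budget}

A \emph{schedule} is a finite sequence $0<\epsilon_1<\epsilon_2<\cdots$. A \emph{gradual release} for the schedule is a mechanism with output $(o_1,o_2,\dots)$ that satisfies Property~\ref{pro:privacy}. As in \cite{pan}, only the transcripts are constrained, and the separate steps are not.

We often measure a budget by its \emph{level}
\[
u(\epsilon)=1-e^{-\epsilon}\in[0,1),
\]
and write $u_i=u(\epsilon_i)$ and $u_0=0$.

\subsection{Utility}\label{sec:utility}

Following \cite{kov}, a \emph{task} is a finite set $\X$ with a convex, positively homogeneous function $\varphi:(0,\infty)^\X\to\mathbb R$. The \emph{value} of a mechanism is
\[
\Val(Q)=\sum_y\varphi(Q_y)-\varphi(\one).
\]
For a decision problem with prior $p$ and payoff $w(x,a)$, take $\varphi(q)=\max_a\sum_xp(x)q(x)w(x,a)$. Then $\Val(Q)$ is the expected gain from seeing the output. Other examples are mutual information, any $f$-divergence between the output distributions under two hypotheses, and the Fisher information about a scalar parameter.

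Since $\sum_yQ_y=\one$, subtracting a linear function from $\varphi$ does not change $\Val$. We subtract a supporting linear function at $\one$, and so assume
\begin{equation}\label{eq:normal}
\varphi\ge0,\qquad\varphi(\one)=0 .
\end{equation}
The function $\varphi$ is subadditive, so publishing more outputs never lowers the value.

Let $\OPT(\epsilon)$ be the largest value of an $\epsilon$-LDP mechanism. It is attained \cite{kov}. Indeed, each column is a nonnegative combination of vectors in $\{e^{-\epsilon},1\}^\X$, and splitting it accordingly does not lower the value. This leaves a linear program over a compact polytope.

\begin{definition}\label{def:price}
$P(E)$ is the infimum of all $C\ge1$ with the following property. For every task and every schedule in $(0,E]$, some gradual release satisfies $\Val(o_{\le i})\ge\OPT(\epsilon_i/C)$ for all $i$.
\end{definition}

\section{DP Guarantee Relaxation of Arbitrary Mechanisms}

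We first relax an arbitrary mechanism once, then repeat the relaxation, and finally bound the value of the transcript.

\subsection{Single Relaxation}

Let $Q$ be $\epsilon_1$-LDP and put $c_y=\max_xQ(y|x)$. The entries of $Q_y$ lie in $[(1-u_1)c_y,c_y]$, so
\begin{equation}\label{eq:column}
Q_y=c_y(\one-u_1z_y)\quad\text{for some }z_y\in[0,1]^\X .
\end{equation}
When the budget grows to $\epsilon_2$, we use the identity
\begin{equation}\label{eq:split}
\one-u_1z_y=\frac{u_1}{u_2}(\one-u_2z_y)+\Big(1-\frac{u_1}{u_2}\Big)\one .
\end{equation}
The first term is a column that the new budget allows. The second does not depend on $x$. The object chooses between the two terms in proportion to their values at its own $x$, and announces the choice. We call the first choice \emph{keeping} $y$ and the second \emph{retracting} it.

After a retraction, the transcript is equally likely under every input. Any $\epsilon_2$-LDP mechanism may therefore follow, whether or not it is related to $Q$.

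\subsection{Continual Relaxation}

Algorithm~\ref{alg:main} repeats this step. Here $Q_i$ is any $\epsilon_i$-LDP mechanism, with columns $c_{i,y}(\one-u_iz_{i,y})$ as in Eq.~\eqref{eq:column}. The only secret that the algorithm stores is $x$.

\begin{algorithm}[h]
\caption{Keep or Retract}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $y\sim Q_1(\cdot|x)$, output $y$, and set $i=1$.
\For{$n=2,3,\dots$}
\State Receive $\epsilon_n$ and $Q_n$.
\State Retract with probability $\dfrac{1-u_{n-1}/u_n}{1-u_{n-1}z_{i,y}(x)}$.
\If{retracting}
\State Draw a fresh $y\sim Q_n(\cdot|x)$ and set $i=n$.
\State Output $(\textsc{retract},y)$.
\Else
\State Output \textsc{keep}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The number in line 4 lies in $(0,1)$, because $z_{i,y}(x)\le1<1/u_n$.

\begin{lemma}\label{lem:likelihood}
Let $\tau$ be a transcript of $n$ steps whose latest fresh answer is $y$, drawn at step $i$. Then
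\begin{equation}\label{eq:likelihood}
\Pr(\tau|x)=h\,\frac{u_i}{u_n}\,c_{i,y}\big(1-u_nz_{i,y}(x)\big).
\end{equation}
Here $h$ is the probability of the first $i-1$ outputs of $\tau$ followed by a retraction ($h=1$ if $i=1$), and $h$ does not depend on $x$.
\end{lemma}

\begin{proof}
For $n=1$ this is Eq.~\eqref{eq:column}. Assume it for $n$, and write $z=z_{i,y}(x)$. The answer is kept at step $n+1$ with probability
\[
\frac{u_n}{u_{n+1}}\cdot\frac{1-u_{n+1}z}{1-u_nz}.
\]
Multiplying Eq.~\eqref{eq:likelihood} by this number gives the claim for $n+1$. Multiplying it by the retraction probability gives $h(u_i/u_n)c_{i,y}(1-u_n/u_{n+1})$, which does not depend on $x$. This is the new $h$, and the fresh answer contributes a column of $Q_{n+1}$.
\end{proof}

The only factor in Eq.~\eqref{eq:likelihood} that depends on $x$ lies in $[e^{-\epsilon_n},1]$. We have proved:

\begin{theorem}\label{thm:privacy}
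For every choice of the mechanisms $Q_i$, Algorithm~\ref{alg:main} satisfies Property~\ref{pro:privacy}.
\end{theorem}

Next we describe the answer held at step $n$. For $u\in[0,1)$, let
\[
Z_i(u)=\sum_yc_{i,y}\big(1-uz_{i,y}(x)\big).
\]
This function is positive, affine and nonincreasing. It equals $\sum_yc_{i,y}$ at $u=0$ and $1$ at $u=u_i$, so it does not depend on $x$. Hence the columns
\[
c_{i,y}(\one-uz_{i,y})/Z_i(u)
\]
form a mechanism $Q_i^u$ of level $u$, and $Q_i^{u_i}=Q_i$.

Let $f_i$ be the probability of a fresh draw at step $i$. It is the sum of the numbers $h$ in Lemma~\ref{lem:likelihood}, so it does not depend on $x$. By that lemma, the answer held at step $n$ dates from step $i$ with probability
\[
\pi_{i,n}=f_i\,\frac{u_i}{u_n}\,Z_i(u_n),
\]
and in that case it is distributed as $Q_i^{u_n}$. Since each $Z_i$ is nonincreasing, for $k\le n$ we have
\begin{equation}\label{eq:age}
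\sum_{i\le k}\pi_{i,n}\le\frac{u_k}{u_n}\sum_{i\le k}\pi_{i,k}=\frac{u_k}{u_n}.
\end{equation}
Thus the level at which the held answer was drawn stochastically dominates a uniform point of $[0,u_n]$.

\subsection{Utility of the Relaxation}

Fix a task, and let $U(u)=\OPT(-\ln(1-u))$ be the optimal value at level $u$. From now on, $Q_i$ is an optimal $\epsilon_i$-LDP mechanism. Put $G_i(u)=\Val(Q_i^u)$, so that
\[
G_i\le U,\qquad G_i(u_i)=U(u_i).
\]
The next lemma is the reason that an old answer remains useful.

\begin{lemma}\label{lem:convex}
$G_i$ and $U$ are convex on $[0,1)$, nonnegative, and zero at $0$.
\end{lemma}

\begin{proof}
Drop the index $i$, and write $Z(u)=Z(0)(1-u\bar z)$ with $\bar z\in[0,1]$. With $\alpha=u/(1-u\bar z)$, homogeneity gives
\[
G(u)=\sum_y\frac{c_y}{Z(0)}\,\varphi\big(\one+\alpha(\bar z\one-z_y)\big).
\]
As a function of $\alpha\ge0$, the right side is convex. By Eq.~\eqref{eq:normal}, it is nonnegative and vanishes at $0$, so it is also nondecreasing. Since $\alpha$ is convex in $u$, so is $G$.

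The same construction applies to an optimal mechanism at any positive level. Therefore $U$ is a pointwise maximum of such functions $G$.
\end{proof}

Let $d_i$ be a subgradient of $G_i$ at $u_i$, and let
\[
\ell_i(u)=U(u_i)+d_i(u-u_i).
\]
Then $\ell_i\le G_i\le U$, so $d_i$ is also a subgradient of $U$ at $u_i$. By Lemma~\ref{lem:likelihood} and homogeneity,
\begin{equation}\label{eq:value}
\Val(o_{\le n})=\sum_{i\le n}\pi_{i,n}G_i(u_n)\ge\sum_{i\le n}\pi_{i,n}\ell_i(u_n).
\end{equation}

Let $0<s<u_i\le u_n$, and let $d$ be a subgradient of $U$ at $s$. Then $U(s)+d(u_i-s)\le U(u_i)$ and $d\le d_i$, which give
\begin{equation}\label{eq:tangent}
U(s)+d(u_n-s)\le\ell_i(u_n).
\end{equation}
Taking $s=u_{i-1}$ and $d=d_{i-1}$ shows that $\ell_i(u_n)$ is nondecreasing in $i$. We can therefore use Eq.~\eqref{eq:age} to replace $\pi_{i,n}$ by $(u_i-u_{i-1})/u_n$ in Eq.~\eqref{eq:value}. Applying Eq.~\eqref{eq:tangent} on each interval $(u_{i-1},u_i)$ then yields
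\begin{align*}
\Val(o_{\le n})&\ge\sum_{i\le n}\frac{u_i-u_{i-1}}{u_n}\,\ell_i(u_n)\\
&\ge\frac1{u_n}\int_0^{u_n}\big[U(s)+U'(s)(u_n-s)\big]ds\\
&=\frac2{u_n}\int_0^{u_n}U(s)\,ds .
\end{align*}
The last step is integration by parts. It is valid because Lemma~\ref{lem:convex} makes $U$ Lipschitz on $[0,u_n]$, with $U(0)=0$.

For $1<C\le2$, restrict the integral to the interval with midpoint $u_n/C$ and right end $u_n$. Its length is $2u_n(1-1/C)$, so Jensen's inequality completes the proof of the following theorem.

\begin{theorem}\label{thm:upper}
If each $Q_i$ is optimal for the task, then for all $n$ and all $C\in(1,2]$,
\[
\Val(o_{\le n})\ge\frac2{u_n}\int_0^{u_n}U(s)\,ds\ge4\Big(1-\frac1C\Big)U\Big(\frac{u_n}C\Big).
\]
\end{theorem}

The choice $C=4/3$ gives Property~\ref{pro:utility}, since $u(\sigma(\epsilon))=\frac34u(\epsilon)$. The function $\sigma$ is concave with $\sigma(0)=0$, so $\epsilon/\sigma(\epsilon)$ is nondecreasing. Hence $P(E)\le E/\sigma(E)$.

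Moreover, $u(\epsilon)/u(\epsilon/C)$ lies in $(1,C]$ and tends to $C$ as $\epsilon\to0$. For $1<C\le4/3$, Theorem~\ref{thm:upper} therefore gives
\begin{equation}\label{eq:tradeoff}
\Val(o_{\le n})\ge\Big(4-\frac4C-o(1)\Big)\OPT(\epsilon_n/C)
\end{equation}
as $\epsilon_n\to0$, uniformly over tasks and schedules.

\section{Limits of Gradual Release}

\subsection{Small Budgets}

We show that Eq.~\eqref{eq:tradeoff} cannot be improved. In the hard task, the analyst may bet on one of several bits. A more valuable bit requires more confidence before the bet pays. Confidence gained about one bit persists on average, and it takes up room that the next bit needs.

Fix $C\in(1,4/3]$ and let $\beta=C/(2-C)\in(1,2]$. The other parameters are an integer $L\ge2$, a number $K\ge1$, and a small $\eta>0$. Put $A_j=\eta\beta^j$ for $0\le j\le L$.

The object $X$ is uniform on $\{-1,1\}^L$. The analyst either abstains, with payoff $0$, or guesses a sign $s$ for one bit $j$, with payoff
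\[
K^j\,\frac{sX_j-A_{j-1}}{A_j-A_{j-1}} .
\]
The schedule is defined by
\[
\frac{2(e^{\epsilon_j}-1)}{e^{\epsilon_j}+3}=A_j\qquad(1\le j\le L),
\]
so $\epsilon_j=(2+o(1))A_j$ as $\eta\to0$. Binary randomized response on bit $j$ with budget $\epsilon_j/C$ has $\Ex[sX_j]=\tanh(\epsilon_j/2C)$. Therefore
\begin{equation}\label{eq:bench}
\OPT(\epsilon_j/C)\ge K^j\Big(\frac{\beta/C-1}{\beta-1}-o(1)\Big).
\end{equation}

Now take any gradual release, and let $\mu_{i,j}=\Ex[X_i\,|\,o_{\le j}]$.

\begin{lemma}\label{lem:pair}
For $i\ne k$, we have $|\mu_{i,j}|+|\mu_{k,j}|\le A_j$.
\end{lemma}

\begin{proof}
The prior is uniform, so the four posterior probabilities of $(X_i,X_k)$ are within a factor $e^{\epsilon_j}$ of each other. Let $p$ be the smallest. After relabeling signs, the left side equals $2(p_{++}-p_{--})$. Since $p_{++}+3p\le1$ and $p_{++}\le e^{\epsilon_j}p$, it is at most $2(p_{++}-p)/(p_{++}+3p)\le A_j$.
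\end{proof}

In particular, $|\mu_{i,j}|\le A_j$ for all $i$. Define
\[
g_j=\frac{\max\{|\mu_{j,j}|-A_{j-1},\,0\}}{A_j-A_{j-1}} .
\]
Given $o_{\le j}$, a bet on a bit $i>j$ has nonpositive expected payoff. A bet on bit $j$ earns at most $K^jg_j$, and a bet on a bit $i<j$ earns at most $K^{j-1}\beta^L/(\beta-1)$. Without any output the analyst abstains. Hence
\begin{equation}\label{eq:gradualvalue}
\Val(o_{\le j})\le K^j\Big(\Ex g_j+\frac{\beta^L}{(\beta-1)K}\Big).
\end{equation}

\begin{lemma}\label{lem:potential}
$\sum_{j=1}^LA_j\,\Ex g_j\le A_L$.
\end{lemma}

\begin{proof}
Let $M_j=\max_{i\le j}|\mu_{i,j}|$ and $M_j^-=\max_{i<j}|\mu_{i,j}|$, where an empty maximum is $0$. Each $\mu_{i,j}$ is a martingale in $j$, so Jensen's inequality gives $\Ex M_j^-\ge\Ex M_{j-1}$.

We claim that $M_j\ge M_j^-+A_jg_j$. This is clear if $g_j=0$. Otherwise $t=|\mu_{j,j}|$ lies in $(A_{j-1},A_j]$, and Lemma~\ref{lem:pair} gives $M_j^-\le A_j-t$. Thus
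\[
M_j-M_j^-\ge2t-A_j\ge A_j\,\frac{t-A_{j-1}}{A_j-A_{j-1}} .
\]
The second inequality is affine in $t$. It is an equality at $t=A_j$, and it holds at $t=A_{j-1}$ because $\beta\le2$. This proves the claim.

It follows that $\Ex M_j\ge\Ex M_{j-1}+A_j\Ex g_j$. Sum over $j$ and use $M_L\le A_L$.
\end{proof}

By Lemma~\ref{lem:potential}, some $j$ has $\Ex g_j\le(1-\beta^{-1})/(1-\beta^{-L})$. Divide Eq.~\eqref{eq:gradualvalue} by Eq.~\eqref{eq:bench} at this $j$. Choosing first $L$ large, then $K$ large, and then $\eta$ small brings the resulting upper bound arbitrarily close to
\[
\frac{(\beta-1)^2}{\beta(\beta/C-1)}=4-\frac4C .
\]
We have proved:

\begin{theorem}\label{thm:small}
Let $E>0$, $1<C\le4/3$ and $\xi>4-4/C$. There are a decision problem and a schedule in $(0,E]$ such that every gradual release has
\[
\Val(o_{\le j})<\xi\cdot\OPT(\epsilon_j/C)\quad\text{for some }j .
\]
\end{theorem}

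For $C<4/3$ we may take $\xi=1$. This completes the proof of Theorem~\ref{thm:main}(a).

\subsection{Large Budgets}\label{sec:large}

Let $1=a_1<\dots<a_L$ be target budgets, and let $0<b_1<\dots<b_L$ be available budgets. Both will be multiplied by a scale $\lambda$.

\begin{definition}
The pair $(a,b)$ is \emph{composable} if there are indices $j_1,\dots,j_L$ such that, for every $i$,
\[
i\le j_i\le L\quad\text{and}\quad\sum_{j\in\{j_1,\dots,j_i\}}a_j\le b_i .
\]
A repeated index is counted once in the sum.
\end{definition}

If $(a,b)$ is composable, then for every task the schedule $(\lambda b_i)$ can match the values $\OPT(\lambda a_i)$. It suffices to run an optimal $\lambda a_j$-LDP mechanism when the index $j$ first appears. At large scales, the converse holds.

\begin{theorem}\label{thm:large}
Let $\gamma\in(0,1/2)$, $K\ge1$ and $b_i'=\frac{1+\gamma}{1-2\gamma}b_i$. Suppose that $(a,b')$ is not composable and
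\[
\lambda\ge L\ln(4KL)/\gamma .
\]
Then there is a decision problem with positive losses such that every gradual release for the schedule $(\lambda b_i)$ has, at some step $i$, more than $K$ times the expected loss of the best $\lambda a_i$-LDP mechanism.
\end{theorem}

There are finitely many index sequences. So if $(a,b)$ is not composable, then neither is $(a,b')$ for small $\gamma$.

\begin{proof}
Put $\delta=1/(4KL)$, so that $e^{-\gamma\lambda}\le\delta^L$. The object has $L$ independent uniform attributes, and attribute $j$ has
\[
D_j=\lceil e^{(1-\gamma)\lambda a_j}\rceil
\]
possible values. An action names an attribute $j$ and guesses its value. The loss is $\delta^j$ for a correct guess and $1$ for a wrong one.

Randomized response on attribute $i$ with budget $\lambda a_i$ errs with probability at most $(D_i-1)e^{-\lambda a_i}\le\delta^L$. The best loss at that budget is therefore at most $2\delta^i$.

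Suppose that a gradual release has expected loss at most $2K\delta^i$ at every step $i$. Fix a Bayes-optimal action at each step, and let $J_i$ be the attribute that it names. If the guess is wrong or $J_i<i$, the loss is at least $\delta^{i-1}$. By Markov's inequality, this has probability at most $2K\delta=1/(2L)$. So with probability at least $1/2$, all $L$ guesses are correct and $J_i\ge i$ for all $i$.

Let $\Sigma_i=\sum_{j\in\{J_1,\dots,J_i\}}a_j$. Let $F_i$ be the event that the first $i$ guesses are correct and $\Sigma_i>b_i'$. Since $(a,b')$ is not composable,
\begin{equation}\label{eq:half}
\sum_i\Pr(F_i)\ge1/2 .
\end{equation}

Let $\Pr_0$ describe the experiment in which the transcript is generated from a fixed input, independently of $X$. Given $o_{\le i}$, the first $i$ guesses are then correct with probability at most $e^{-(1-\gamma)\lambda\Sigma_i}$. If $\Sigma_i>b_i'$, then
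\[
(1-\gamma)\Sigma_i=(1-2\gamma)\Sigma_i+\gamma\Sigma_i\ge(1+\gamma)b_i+\gamma .
\]
Consequently,
\begin{equation}\label{eq:null}
\Pr\nolimits_0(F_i)\le e^{-(1+\gamma)\lambda b_i-\gamma\lambda}.
\end{equation}
The event $F_i$ depends only on $X$ and $o_{\le i}$. Privacy therefore gives $\Pr(F_i)\le e^{\lambda b_i}\Pr_0(F_i)\le e^{-\gamma\lambda}\le1/(4L)$, which contradicts Eq.~\eqref{eq:half}.
\end{proof}

Which pairs are composable is a question of online bidding. For an integer $N\ge9$, write
\[
C_N=4\cos^2(\pi/N)=4-4\pi^2/N^2+O(N^{-4}).
\]
The next two lemmas are proved in Appendix~\ref{app:bidding}. The second uses Algorithm~\ref{alg:main} for the small budgets and composition afterwards.

\begin{lemma}\label{lem:bidding}
Let $q>1$, $a_i=q^{i-1}$ and $b_i'=C_Na_i/q$. If $a_L\ge N2^N$, then $(a,b')$ is not composable.
\end{lemma}

\begin{lemma}\label{lem:hybrid}
If $E\ge1$ and $N=\lceil\log_2E\rceil+9$, then $P(E)\le C_N$.
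\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $P$ is nondecreasing, Lemma~\ref{lem:hybrid} gives both $P(E)<4$ and the asymptotic upper bound.

For the lower bound, let $N$ be the largest integer with $N^92^N\le E$, so that $N\sim\log_2E$. Take $\gamma=N^{-3}$ and $q=1+N^{-3}$. Let $L$ be the least integer with $q^{L-1}\ge N2^N$, which is $O(N^4)$. Put $a_i=q^{i-1}$ and $b_i=Ca_i$, where
\begin{equation}\label{eq:C}
C=\frac{1-2\gamma}{(1+\gamma)q}\,C_N=C_N-O(N^{-3}).
\end{equation}
By Lemma~\ref{lem:bidding}, Theorem~\ref{thm:large} applies with $K=1$ and $\lambda=L\ln(4L)/\gamma=O(N^7\log N)$. The largest budget is $\lambda b_L=O(N^82^N\log N)$, which is at most $E$ for large $E$. Hence $P(E)\ge C$.
\end{proof}

\subsection{Central Differential Privacy}\label{sec:central}

In the central model, two datasets are neighbors if one is obtained from the other by adding a record. A mechanism is $\epsilon$-DP if its output probabilities on neighbors differ by a factor of at most $e^\epsilon$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) \cite{bs} if the R\'enyi divergence of each order $\alpha>1$ between them is at most $\alpha\rho$, in both directions.

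Definition~\ref{def:price} carries over, with $\epsilon$ or $\rho$ as the budget. A task is now a decision problem with finitely many actions and a finitely supported prior on datasets. Both kinds of budget add under composition, so doubling bounds the price by $4$.

A large dataset can play the role of the large scale $\lambda$. This gives the following theorem, proved in Appendix~\ref{app:central}.

\begin{theorem}\label{thm:central}
Consider pure DP or zCDP. Suppose that $(a,b)$ is not composable, and let $\eta>0$ and $K\ge1$. There is a decision problem with positive losses such that every gradual release for the schedule $(\eta b_i)$ has, at some step $i$, more than $K$ times the expected loss of the best mechanism with budget $\eta a_i$.
\end{theorem}

Apply this to the pair $(a,Ca)$ of Eq.~\eqref{eq:C}, with $\eta$ small enough that $\eta b_L\le E$, and let $N\to\infty$. This proves Theorem~\ref{thm:main}(c). The factor $4$ remains necessary even if the loss may exceed the optimum by any fixed factor.

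\section{Discussion}

\subsection{Comparison with Relaxed Randomized Response}\label{sec:compare}

Let every $Q_i$ be randomized response on $m$ values, and write $t=e^{\epsilon_{n-1}}$ and $t'=e^{\epsilon_n}$. Then $z_{i,y}(x)$ is $0$ if $y=x$ and $1$ otherwise. Algorithm~\ref{alg:main} retracts a false answer with probability $r=(t'-t)/(t'-1)$, and a true answer with probability $r/t$.

In the notation of \cite{pan}, where $a$ is the true value and $b$ is a false one, the held answer has transition probabilities
\begin{gather*}
p_{aa}=1-\frac rt\cdot\frac{m-1}{t'+m-1},\qquad p_{ba}=\frac{rt'}{t'+m-1},\\
p_{bb}=1-r+\frac r{t'+m-1}.
\end{gather*}
These are exactly the probabilities found there. So that algorithm is Algorithm~\ref{alg:main} with the retraction left unannounced.

This also explains the observation in \cite{pan} that one binary relaxation step, viewed alone, has guarantee $\epsilon_{n-1}+\epsilon_n$. The step spends $\epsilon_{n-1}$ to cancel the old evidence and $\epsilon_n$ on the new answer.

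\subsection{Scope of the Results}

The price is a worst case over tasks, and particular tasks can be cheaper or free. We have not determined $P(E)$ at intermediate values of $E$.

The constant $4/3$ concerns the value of one object's transcript. This covers quantities that add over independently queried objects, such as Fisher information and the Stein exponent of a hypothesis test. It is not claimed for minimax criteria or for arbitrary joint decisions about many objects. Section~\ref{sec:estimation} gives a weaker factor for minimax criteria.

\section{Application}

\subsection{Data Market}

Suppose that a buyer uses a datum to make a decision, such as which offer to show its owner. Then $\Val$ is what the answer is worth to the buyer. The seller can run Algorithm~\ref{alg:main} on a fine schedule and sell prefixes of the transcript. A returning buyer receives the continuation of the prefix already bought, and a coalition learns only its longest prefix.

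By Property~\ref{pro:utility}, a prefix with budget $\epsilon$ is worth at least as much as a single sale designed for the budget $\sigma(\epsilon)$. Thus selling in installments wastes about a quarter of a small budget at most. By Theorem~\ref{thm:small}, no seller can promise less waste for every decision problem.

\subsection{Frequency and Mean Estimation}\label{sec:estimation}

Frequency and mean estimators are usually compared by their worst-case variance subject to unbiasedness. This criterion is not of the form in Section~\ref{sec:utility}. For such criteria, the transcript can reproduce the original mechanisms exactly.

Fix an integer $R\ge2$. Run Algorithm~\ref{alg:main} with arbitrary $Q_i$ on those levels $u_i=u_1(1-1/R)^{1-i}$ that are below $1$. When the budget is $\epsilon\ge\epsilon_1$, publish $o_{\le n}$ for the largest $n$ with $\epsilon_n\le\epsilon$.

\begin{theorem}\label{thm:simulate}
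From $o_{\le n}$, an analyst can generate a pair $(I,Y)$ such that the law of $I$ does not depend on $x$, the law of $Y$ given $I$ is $Q_I(\cdot|x)$, and
\[
u_I\ge(1-1/R)^R\,u(\epsilon).
\]
\end{theorem}

\begin{proof}
Let $\mathcal I=\{i\ge1:n-R<i\le n\}$. Each $i\in\mathcal I$ satisfies the displayed bound, because $u_n\ge(1-1/R)u(\epsilon)$. We have $f_1=1$, and Eq.~\eqref{eq:age} gives $f_i=\pi_{i,i}\ge1/R$ for $i>1$. Hence $f=\sum_{i\in\mathcal I}f_i\ge1$.

If the held answer $y$ dates from a step $i\in\mathcal I$, output $(i,y)$ with probability $1/f$. By Eqs.~\eqref{eq:likelihood} and \eqref{eq:split}, this produces $(i,y)$ with probability
\[
\frac{f_i}fQ_i(y|x)-\frac{f_i}f\Big(1-\frac{u_i}{u_n}\Big)c_{i,y}.
\]
The subtracted terms are nonnegative and do not depend on $x$. They sum to the probability that nothing has been output. In that event, draw $(i,y)$ in proportion to these terms. The pair then has law $(f_i/f)Q_i(y|x)$.
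\end{proof}

For example, take the $Q_i$ to be the optimal mechanisms for frequency estimation \cite{yebarg} or mean estimation \cite{aft}. Applying the usual decoder of $Q_I$ to $Y$ gives an unbiased estimate. Its worst-case variance is at most the largest among the $Q_i$ with $i\in\mathcal I$, and the same holds for any minimax risk of a single report. For small budgets, the budget factor is $(1-1/R)^{-R}+o(1)$. It equals the doubling factor $4$ at $R=2$ and decreases to $e$ as $R$ grows. We do not claim that $e$ is optimal for these criteria.

\appendices

\section{Composition over a Bounded Range of Budgets}\label{app:bidding}

Let $\theta=\pi/N$ and
\[
W_n=(2\cos\theta)^{n-1}\,\frac{\sin n\theta}{\sin\theta}.
\]
The roots of $t^2-C_Nt+C_N$ are $2\cos\theta\cdot e^{\pm\mathrm i\theta}$. Therefore
\begin{equation}\label{eq:rec}
W_{n+1}=C_N(W_n-W_{n-1}),\quad W_0=0,\quad W_1=1 .
\end{equation}
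We have $W_n>0$ for $0<n<N$, and $W_N=0$. By Eq.~\eqref{eq:rec},
\[
W_1<W_2<\dots<W_{N-2}=W_{N-1}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:bidding}]
Suppose that $j_1,\dots,j_L$ witness composability. Let $k_1<\dots<k_r=L$ be the distinct values of their running maximum. Put $S_0=0$ and $S_n=a_{k_1}+\dots+a_{k_n}$. Then $S_1\le b_1'\le4$.

For $n<r$, the index at step $k_n+1$ exceeds $k_n$. So $k_1,\dots,k_{n+1}$ have all appeared by that step, and
\[
S_{n+1}\le b'_{k_n+1}=C_Na_{k_n}=C_N(S_n-S_{n-1}).
\]
The map $t\mapsto C_N(1-1/t)$ is increasing for $t>0$. Comparing with Eq.~\eqref{eq:rec}, induction gives
\[
1<\frac{S_{n+1}}{S_n}\le\frac{W_{n+1}}{W_n}\qquad(1\le n<r).
\]
The right side equals $1$ at $n=N-2$, so $r\le N-2$. Since $\sin r\theta\le r\sin\theta$, we obtain
\[
a_L\le S_r\le4W_r\le4r2^{r-1}<N2^N,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
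Put $B_n=(\ln3)W_n/W_4$. We have
\[
B_{N-4}=(\ln3)(2\cos\theta)^{N-8}\ge2^{N-9}\ge E,
\]
because $\cos^{N-8}\theta\ge1-(N-8)\pi^2/(2N^2)\ge1-\pi^2/64>1/2$. We may add $B_4,\dots,B_{N-4}$ to the schedule, since the output of an added step can be published with the next original step.

Run Algorithm~\ref{alg:main} with optimal mechanisms up to the budget $B_4=\ln3$. Since $\sigma(\ln3)=\ln2$, the budget factor on this range is at most $\ln3/\ln2<C_N$. Also $W_4/W_3\le2\sin4\theta/\sin3\theta\le8/3$, so
\[
B_4-B_3\le\tfrac58\ln3<\ln2 .
\]
The transcript at $B_4$ is thus worth at least $\OPT(B_4-B_3)$.

At each budget $B_n$ with $5\le n\le N-4$, run an independent optimal mechanism with budget $B_n-B_{n-1}$. Basic composition gives Property~\ref{pro:privacy}. For $4\le n<N-4$ and $\epsilon\in[B_n,B_{n+1}]$, Eq.~\eqref{eq:rec} shows that the transcript is worth at least
\begin{multline*}
\OPT(B_n-B_{n-1})=\OPT(B_{n+1}/C_N)\\
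\ge\OPT(\epsilon/C_N).
\end{multline*}
This covers all remaining budgets up to $E$.
\end{proof}

\section{Proof for the Central Model}\label{app:central}

We prove Theorem~\ref{thm:central}. Choose $\gamma\in(0,1/2)$ so that the pair $(a,b')$ of Theorem~\ref{thm:large} is not composable. For an integer $d$, put $\lambda=d\eta$ under pure DP and $\lambda=d^2\eta$ under zCDP.

Take $X$, the actions, the losses and $\delta$ from the proof of Theorem~\ref{thm:large}. The dataset consists of $d$ copies of $X$. Under $\Pr_0$, the transcript is generated from the empty dataset. That proof used the privacy model in only two places, so it suffices to check the following as $d\to\infty$:
\begin{enumerate}
\item[(i)] a mechanism with budget $\eta a_i$ recovers attribute $i$ with error probability tending to $0$;
\item[(ii)] Eq.~\eqref{eq:null} implies $\Pr(F_i)\to0$.
\end{enumerate}
Let $\nu(v)$ be the number of records whose attribute $i$ equals $v$.

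\emph{Pure DP.} Output $v$ with probability proportional to $e^{\eta a_i\nu(v)}$. Adding a record multiplies each weight, and their sum, by a factor in $[1,e^{\eta a_i}]$. The mechanism is therefore $\eta a_i$-DP on all datasets. On our datasets its error probability is at most $(D_i-1)e^{-\lambda a_i}\le e^{-\gamma\lambda}$, which proves (i). Group privacy gives $\Pr(F_i)\le e^{\lambda b_i}\Pr_0(F_i)\le e^{-\gamma\lambda}$, which proves (ii).

\emph{zCDP.} We use two facts from \cite{bs}. Gaussian noise of variance $1/(2\rho)$ per coordinate makes a query of $\ell_2$-sensitivity $1$ satisfy $\rho$-zCDP. A $\rho$-zCDP mechanism has R\'enyi divergence of order $\alpha$ at most $\alpha d^2\rho$ between datasets at distance $d$.

Add such noise to the counts $\nu(v)$, with $\rho=\eta a_i$, and output the value with the largest noisy count. An error requires that the true count fall to $(1-\gamma/2)d$ or that another count rise to it. The Gaussian tail bound limits the error probability to
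\[
e^{-\gamma^2\lambda a_i/4}+(D_i-1)e^{-(1-\gamma/2)^2\lambda a_i}\le2e^{-\gamma^2\lambda/4},
\]
which proves (i).

For (ii), take $\alpha=1+\gamma$. The divergence of order $\alpha$ between the laws of $(X,o_{\le i})$ under $\Pr$ and $\Pr_0$ is at most $\alpha\lambda b_i$, because this holds conditionally on every value of $X$. H\"older's inequality and Eq.~\eqref{eq:null} give
\[
\Pr(F_i)\le\big(e^{\alpha\lambda b_i}\Pr\nolimits_0(F_i)\big)^{1-1/\alpha}\le e^{-\gamma^2\lambda/(1+\gamma)},
\]
which tends to $0$. \qed

\end{document}
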